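# A Graphical Characterization of Algebraic Equivalence for Bow-Free Acyclic Path Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Two linear structural equation models with latent confounding are algebraically equivalent if they impose the same polynomial constraints on the covariance matrix. For bow-free acyclic path diagrams, this relation can be tested by a randomized algorithm, but the known graphical conditions are only necessary or only sufficient. We give a graphical criterion that is both, for every pair of such graphs. It consists of reachability conditions along paths that generalize discriminating paths, and can be checked deterministically in time $O(n^2(n+m))$ for graphs with $n$ vertices and $m$ edges.

## 1 Introduction

Observational data can identify a causal graph only up to an equivalence class. For directed acyclic graphs (DAGs) and ancestral graphs, equivalence can be read off the graphs, and much of causal discovery rests on these characterizations.

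Bow-free acyclic path diagrams (BAPs) describe latent confounding in more detail than ancestral graphs, because their linear models impose polynomial constraints other than conditional independences. Van Ommen (2024) gave a Monte Carlo algorithm that tests whether two BAPs impose the same constraints. He left open the problem of characterizing this *algebraic equivalence* graphically. He also exhibited an equivalence class that is not connected by single-edge changes, so the effects of two changes can cancel.

We solve this problem. Our criterion assumes neither a common causal order nor any restriction on the BAPs.

Section 2 introduces our tools. Section 3 states the criterion, reduces it to one proposition, and proves sufficiency. Section 4 draws consequences for other equivalence relations, and Sections 5 and 6 conclude. Necessity is proved in Appendix A.

### 1.1 Related Work

Markov equivalence was characterized by Verma and Pearl (1991) for DAGs. For maximal ancestral graphs it was characterized through discriminating paths by Spirtes and Richardson (1997) and Ali et al. (2009), with faster tests by Hu and Evans (2020) and Claassen and Bucur (2022). Our paths generalize discriminating paths, and our components play the role of the chain components of Andersson et al. (1997).

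Algebraic equivalence was introduced by Van Ommen and Mooij (2017). The closest earlier results are those of Nowzohour et al. (2017) and Van Ommen (2024). They show that equal skeletons and v-structures are necessary, and that equal skeletons and collider triples are sufficient. Van Ommen's test takes $O(n^{\omega+1})$ finite-field operations, where $\omega$ is the matrix multiplication exponent, and it may wrongly report equivalence. From Nowzohour et al. we take the idea of working near the identity matrix and passing to induced subgraphs.

Asiaee et al. (2026) show that the sparsest representations of a generic BAP covariance matrix lie in one algebraic equivalence class. Dai et al. (2026) characterize equivalence in the linear non-Gaussian setting, which is a different relation.

## 2 Preliminaries

A BAP $G$ has directed and bidirected edges, at most one edge per pair of vertices, and no directed cycle. Vertices joined by a bidirected edge are *siblings*. The model of $G$ consists of the matrices
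$$\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.$$
Here $\Lambda$ is supported on the directed edges, and the positive definite matrix $\Omega$ on the diagonal and the bidirected edges. Two BAPs $G,G'$ are *(algebraically) equivalent* if their models have the same Zariski closure. Primed objects always refer to $G'$.

The coefficients into a vertex $v$ solve the linear equations saying that the error of $v$ is uncorrelated with the errors of its parents (Brito and Pearl, 2002; Foygel et al., 2012). At $\Sigma=I$ this system has the identity matrix. So the parameters are rational functions of $\Sigma$, regular at $I$. Near $I$, the model therefore agrees with its closure and is a manifold, with the variances and edge covariances as coordinates. Since the closures are irreducible, two BAPs are equivalent iff their models agree near $I$. In particular, equivalent BAPs have the same skeleton.

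Equalities below are identities between functions on the model, and "nonzero" means not identically zero. Making a vertex uncorrelated with all others amounts to deleting it. Hence identities between $G$ and $G'$ pass to induced subgraphs. We call this *restriction*.

Let $S_v$ be the set of siblings and children of $v$. A **$v$-path** is a path $w_0,\dots,w_k$, with $k\ge0$, that avoids $v$ and in which each step is

- $w_{j-1}\leftarrow w_j$ with $w_j\in S_v$, or
- $w_{j-1}\leftrightarrow w_j$ with $w_j\notin S_v$.

A $v$-walk may repeat vertices.

### 2.1 Attaching Vertices to a Base

Fix a vertex set $B$, the *base*, with covariance matrix $\Sigma$. A vertex outside $B$ is *outer* if it has no children in $B$. Its *probe* is its vector of covariances with $B$. We give $\mathbb R^B$ the inner product $\langle x,w\rangle=x^T\Sigma^{-1}w$.

Write $X_p$, $y_p$ and $\epsilon_p$ for column $p$ of $\Sigma$, $(I-\Lambda)^{-T}$ and $\Sigma(I-\Lambda)$. Then $\langle\epsilon_p,y_q\rangle=\delta_{pq}$, and
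$$\epsilon_t=X_t-\sum_p\lambda_{pt}X_p=\sum_s\omega_{ts}y_s. \tag{1}$$
The probe of an outer vertex $v$ ranges over
$$L_v=\operatorname{span}\{X_p: p\to v\}+\operatorname{span}\{y_s:s\leftrightarrow v\}\qquad(p,s\in B).$$
Let $r_v$ be the projection onto $\operatorname{span}\{y_s:s\in S_v\}$ along $\operatorname{span}\{X_p:p\notin S_v\}$, and put
$$b_{uv}(x,w)=\langle r_ux,r_vw\rangle,\qquad F_{uv}(x,w)=\langle x,w\rangle-b_{uv}(x,w).$$
If $u$ and $v$ are attached to $B$ with probes $x,w$ and without an edge between them, then $\sigma_{uv}=F_{uv}(x,w)$.

The vectors $X_z$ with $z$ nonadjacent to $u$ span a complement of $L_u$, and $r_u$ kills them. So $F_{uv}$ is determined by its values on $L_u\times L_v$, and it is unchanged if non-neighbours are turned into parents.

A path from an outer vertex $a$ is *descending* if its other vertices lie in $B$. We call $a$ **rigid** for an outer vertex $v$ if some descending $v$-path from $a$ ends at a vertex having a parent or sibling in $B$ that is not adjacent to $v$.

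**Lemma 1.** *Let $a,u,v$ be outer. For $w\in L_a$ we have $(r_a-r_v)w=\sum_t\vartheta_t(w)\epsilon_t$, where $\vartheta_t\ne0$ iff a descending $v$-path leads from $a$ to $t$. Moreover:*

*(a) $F_{ua}=F_{uv}$ on $\mathbb R^B\times L_a$ iff no descending $v$-path leads from $a$ to $S_u\cap B$.*

*(b) $L_a\subseteq L_v$ iff $a$ is not rigid for $v$.*

*Proof.* Put $\theta_t=r_vX_t$ for $t\in S_v$, and $\theta_t=\omega_{tt}(y_t-r_vy_t)$ otherwise. Apply $r_v$ to the middle expression in (1) and $1-r_v$ to the last, and add. This gives
$$\theta_t=\epsilon_t+\sum_{p\to t,\ p\in S_v}\lambda_{pt}\theta_p-\sum_{s\leftrightarrow t,\ s\notin S_v}\frac{\omega_{ts}}{\omega_{ss}}\theta_s. \tag{2}$$
Iterating expands $\theta_t$ as a sum over $v$-walks. On the generators of $L_a$, the map $r_a-r_v$ sends $X_p$ to $-\theta_p$ if $p\in S_v$, sends $y_s$ to $\theta_s/\omega_{ss}$ if $s\notin S_v$, and kills the rest. No other walk has the same monomial as a path. This proves the first claim, and (a) follows by pairing with the $y_s$, $s\in S_u$.

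For (b), $w\in L_v$ iff $w-r_vw$ has zero $X_z$-coordinate for each non-neighbour $z$ of $v$. Since $w-r_vw=(w-r_aw)+(r_a-r_v)w$, this coordinate is $\lambda_{za}+\vartheta_z-\sum_t\lambda_{zt}\vartheta_t$. Again no path cancels. ∎

## 3 The Criterion

### 3.1 Testing Equivalence

Let $G,G'$ have the same skeleton. Form the digraph of all edges that are directed in either graph. Let $C_1,\dots,C_r$ be its strongly connected components in topological order. For a component $C=C_i$ we use the base $B=C_1\cup\dots\cup C_{i-1}$, and say that vertices of later components are *above* $C$. If $G$ and $G'$ have a common causal order, all components are single vertices.

Within either graph, we define:

- For $u,v\notin B$, a vertex $c\in C\setminus\{u,v\}$ is **active** for $\{u,v\}$ if $(B\cup C)\setminus\{u,v\}$ contains a $u$-path from $c$ to $S_v$ and a $v$-path from $c$ to $S_u$.
- A vertex $v$ above $C$ is **uniform** on $C$ if $C\subseteq S_v$, or if $C\cap S_v=\varnothing$ and there are no distinct $c,t\in C$ with a descending $t$-path from $c$ to $S_v$.

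> **Algorithm 1: Decide whether two BAPs are equivalent.**
>
> Reject if the skeletons differ. Declare all nonadjacent pairs *live*. For $C=C_r,\dots,C_1$:
>
> 1. Reject if, in either graph, a vertex of $C$ is rigid for another vertex of $C$, or is active for a nonadjacent pair that meets $C$ and avoids $B$.
> 2. *Pin* each $v$ above $C$ for which some vertex of $C$ is rigid in $G$.
> 3. For each live pair above $C$, reject if $C$ contains an active vertex in exactly one graph. If it contains one in both, pin both members of the pair.
> 4. For each $v$ pinned in this round, reject unless $v$ is uniform on $C$ in both graphs and $S_v\cap C=S'_v\cap C$. If this set is empty, declare all pairs $\{v,c\}$ with $c\in C$ live.
>
> Accept.

**Theorem 2.** *Two BAPs are algebraically equivalent iff Algorithm 1 accepts them. The algorithm runs in time $O(n^2(n+m))$.*

**Example.** Take $b\leftrightarrow c$. Give $d$ the parents $a,c$ and the sibling $b$, and give $e$ the parents $a,b$ and the sibling $c$. Complete the graph with $b\to a\leftrightarrow c$ for $G$, and with $b\leftrightarrow a\leftarrow c$ for $G'$. These are graphs (c) and (d) in Figure 3 of Van Ommen (2024).

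The only nonadjacent pair is $\{d,e\}$. In $G$ no $e$-path leads from $a$ to $S_d$, and in $G'$ no $d$-path leads from $a$ to $S_e$. So $a$ is inactive in both graphs, and the algorithm accepts. If only one of the two edges at $a$ is changed, both kinds of path exist and the algorithm rejects. This explains why the two changes must be made together.

### 3.2 Adding One Component

Fix a component $C$ with base $B$. Hats refer to the base $B\cup C$, whose probes we write as $\hat x=(x,\xi)$ and $\hat w=(w,\eta)$.

Let $O$ be a set of vertices above $C$, with edges inside $O$ ignored. For $v\in C\cup O$, let $Y_v$ be the variable $v$ minus the contributions of its parents in $C$. Write $x_v$ and $\tilde x_v$ for the probes of $v$ and $Y_v$ on $B$. Write $T$ and $\Theta$ for the covariance matrices of these two families, and $A=I-\Lambda$ on $C\cup O$. Then
$$x=\tilde xA^{-1},\qquad T=A^{-T}\Theta A^{-1},\qquad \Theta_{uv}=F_{uv}(\tilde x_u,\tilde x_v)\ \text{ unless $u=v$ or $u\leftrightarrow v$.} \tag{3}$$
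The $\tilde x_v\in L_v$ and the other entries of $\Theta$ are free.

For $d$ above $C$, let $\lambda_d(\hat x)\in\mathbb R^C$ be its coefficients on $C$, with non-neighbours treated as parents. By (3),
$$\hat F_{de}(\hat x,\hat w)=F_{de}\Big(x-\sum_c\lambda_{cd}x_c,\ w-\sum_c\lambda_{ce}x_c\Big)+\lambda_d\cdot\eta+\lambda_e\cdot\xi-\lambda_d^TT_{CC}\lambda_e. \tag{4}$$

Suppose that all $L_c$, $c\in C$, equal one space $L$. By Lemma 1, $d$ is uniform iff either $C\subseteq S_d$, or $C\cap S_d=\varnothing$ and $F_{dc}$ does not depend on $c$. We call $d$ **settled** if it is uniform in both graphs in the same one of these two ways, with $F_{dc}=F'_{dc}$ in the second.

**Proposition 3.** *Let $G$ and $G'$ be equivalent on $B$. "Active" refers to vertices of $C$.*

*(i) They are equivalent on $B\cup C$ iff all $L_c,L'_c$ equal one space $L$, and each nonadjacent pair $u,v\in C$ has $F_{uv}=F'_{uv}$ and no active vertex in either graph.*

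*Assume this holds, and let $d,e$ be above $C$.*

*(ii) $\hat L_d=\hat L'_d$ iff the following hold: $L_d=L'_d$; each non-neighbour $z\in C$ of $d$ has $F_{dz}=F'_{dz}$, with no vertex active for $\{d,z\}$ in either graph; and $d$ is settled if $L\not\subseteq L_d$.*

*(iii) $\hat F_{de}=\hat F'_{de}$ iff $F_{de}=F'_{de}$ and either neither graph has an active vertex for $\{d,e\}$, or $d$ and $e$ are settled. In that case $G$ has an active vertex iff $G'$ does.*

*Proof of Theorem 2.* Suppose the graphs are equivalent. By restriction, the spaces $L_v$ and the forms of nonadjacent pairs agree on every base. Proceed from $C_r$ downwards. Proposition 3 shows that no test fails, and that the forms of each newly live pair agree on the remaining bases.

Conversely, suppose the algorithm accepts. Proceed from $C_1$ upwards. By Proposition 3 and induction, on each base the graphs are equivalent, all spaces $L_v$ agree, and the forms of all live pairs agree.

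For each ordered pair $(u,v)$, one incremental backward search finds the vertices with a $u$-path to $S_v$ as the base grows, in total time $O(n+m)$. Rigidity needs one search per vertex and component. Uniformity needs one search per pair $(v,t)$. ∎

### 3.3 Chains

Assume $L_c=L$ for $c\in C$ and $L\subseteq L_v$ for $v\in O$. Let $u,v\in C\cup O$ be nonadjacent, and put $\Phi=F_{uv}$. Define $\kappa_{uv}$ as the $(u,v)$ entry of the following matrix, indexed by $C\cup\{u,v\}$:
$$\big(T_{ij}-\Phi(x_i,x_j)\big)^{-1}=A\Psi^{-1}A^T,\qquad \Psi_{ij}=\Theta_{ij}-\Phi(\tilde x_i,\tilde x_j). \tag{5}$$
The left side depends on the graph only through $\Phi$.

An ordered pair $(i,j)$ is a *link* if $i\leftrightarrow j$, or $i=u\to j$, or $j=v\to i$, or $F_{ij}\ne\Phi$ on $L_i\times L_j$. A *chain* is a sequence of links from $u$ to $v$ with interior vertices in $C$. Note that $(u,v)$ is not a link.

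**Lemma 4.** *$\kappa_{uv}\neq0$ iff there is a chain, iff some vertex of $C$ is active for $\{u,v\}$.*

*Proof.* Expand $\Psi^{-1}$ about its diagonal. Then $\kappa_{uv}$ is a sum over walks along links. A chain contributes, up to sign, the product of its link *weights* divided by the diagonal entries at its vertices. The weight of $(i,j)$ is $\Psi_{ij}$, plus $\lambda_{uj}\Psi_{uu}$ or $\lambda_{vi}\Psi_{vv}$ at the two ends. A shortest chain has no shortcut, so it is the only chain on its vertex set. Restriction to that set shows that $\kappa_{uv}\ne0$.

Let $u,v_1,\dots,v_k=v$ be a shortest chain. By Lemma 1, the first link gives a $v$-path from $v_1$ to $S_u$. For $j\ge2$ the pair $(u,v_j)$ is not a link, so $v_j\notin S_u$ and $F_{uv_j}=\Phi$. By Lemma 1, each later link is then a bidirected edge, a descending $u$-path to a sibling of $v_j$, or the final edge $v\to v_{k-1}$. Together these give a $u$-path from $v_1$ to $S_v$. So $v_1$ is active.

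Conversely, let $c$ be active. If $i,j$ are successive vertices of $C$ on its $u$-path, then $(i,j)$ or $(u,j)$ is a link. The last vertex of $C$ on this path is linked to $v$. So there is a chain, or a sequence of links from $c$ to $v$. Argue likewise with the $v$-path, and concatenate. ∎

*Proof of sufficiency in Proposition 3.* In (i), both models satisfy the same equations $\kappa_{uv}=0$. These are independent at $I$, and there is one for each missing edge. So the models agree. The same argument proves (ii) if $L\subseteq L_d$, and (iii) if there is no active vertex.

If $d$ is settled, then $\lambda_d=\lambda'_d$. Indeed, either both vanish, or both solve
$$\xi_c-(T_{CC}\lambda_d)_c=F_{dc}\Big(x-\sum_t\lambda_{td}x_t,\ x_c\Big)\qquad(c\in C).$$
The space $\hat L_d$ is defined by $x-\sum_c\lambda_{cd}x_c\in L_d$ and $\lambda_{zd}=0$ for non-neighbours $z$. Together with (4), this proves the remaining cases. The last sentence of (iii) follows from Lemma 4. ∎

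Necessity has two difficulties. At a single vertex, the model determines only a product of two forms, and we must show that it determines each factor (Lemma 5). In a larger component there is no common order for an induction. There we use the cycles to rule out certain poles (Lemmas 6–8).

## 4 Other Equivalence Relations on Graphs

Van Ommen (2024, Theorems 5 and 9) shows that two BAPs are algebraically equivalent iff their models have the same Euclidean closure, and that two maximal ancestral graphs are algebraically equivalent iff they are Markov equivalent. Theorem 2 therefore also characterizes distributional equivalence up to closure for BAPs. On maximal ancestral graphs without undirected edges, it characterizes Markov equivalence.

## 5 Discussion and Future Work

The criterion compares two given graphs. It does not produce a single graph that represents a class, as essential graphs do for DAGs. It also does not decide model inclusion, since the proof uses both models symmetrically. Graphs with bows would need a different argument, because their parameters are not identified near $I$.

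## 6 Conclusion

Algebraic equivalence of BAPs is determined by reachability along $v$-paths. This closes the gap between the known necessary and sufficient graphical conditions, and gives an exact, deterministic polynomial-time test.

## Appendix A: Proof of Necessity in Proposition 3

The equalities $L_v=L'_v$, $F_{de}=F'_{de}$, and $F_{uv}=F'_{uv}$ for nonadjacent pairs follow by restriction. We prove the other assertions.

### A.1 A Single Vertex

**Lemma 5.** *Let $G,G'$ be equivalent on a base with outer vertices $d,e,a$. Suppose that on this base $S_d=S'_d$, $S_e=S'_e$, $F_{de}=F'_{de}$ and $L_a=L'_a$, and that*
$$F_{da}(w,w)=F'_{ea}(w,w),\qquad F_{ea}(w,w)=F'_{da}(w,w)\qquad(w\in L_a). \tag{6}$$
*Then $F_{da}=F'_{da}$ and $F_{ea}=F'_{ea}$.*

We prove this in A.6, by induction on the base jointly with Proposition 3. The proposition for $B\cup C$ uses the lemma only on $B$, so the argument is not circular.

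Let $C=\{a\}$. Part (i) is clear. For (ii), let $a$ be adjacent to $d$ with $L_a\not\subseteq L_d$. If $a\leftrightarrow d$, then $\hat L_d$ projects onto $L_d$. If $a\to d$, it projects onto $L_d+\mathbb Rx_a$, and its part over $L_d$ is the graph of $F_{da}(\cdot,x_a)$. So $d$ is settled.

For (iii), put $\Phi=F_{de}$ and
$$s_0=\sigma_{aa}-\Phi(x_a,x_a),\qquad\xi_0=\xi-\Phi(x,x_a),\qquad\eta_0=\eta-\Phi(x_a,w).$$
Then (4) reads
$$\hat F_{de}=\Phi(x,w)+\frac{\xi_0\eta_0-\varphi_d\varphi_e}{s_0},\qquad
\varphi_d=\begin{cases}\xi_0&\text{if }a\in S_d,\\[2pt] \dfrac{\xi_0\delta_d(x_a)-s_0\delta_d(x)}{s_0+\delta_d(x_a)}&\text{otherwise.}\end{cases} \tag{7}$$
Here $\delta_d=(\Phi-F_{da})(\cdot,x_a)$, and $\varphi_e,\delta_e$ are defined symmetrically. By Lemma 1, $a$ is active iff $\varphi_d\varphi_e\ne0$.

Suppose $\varphi_d\varphi_e=\varphi'_d\varphi'_e\neq0$. The factor $\varphi_d$ vanishes at $\hat x=(x_a,\sigma_{aa})$ iff $a\notin S_d$. So the graphs agree on whether $a\in S_d$, and likewise for $e$. If $a\in S_d\cup S_e$, cancel the common factor to see that $d,e$ are settled. Otherwise, setting $\xi_0=\eta_0=0$ and varying $s_0$ gives
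$$\delta_d(x)\delta_e(w)=\delta'_d(x)\delta'_e(w),\qquad\{\delta_d(x_a),\delta_e(x_a)\}=\{\delta'_d(x_a),\delta'_e(x_a)\}.$$
If $\delta_v(x_a)=\delta'_v(x_a)\ne0$ for $v=d$ or $v=e$, the factors agree and we are done. In all other cases (6) holds.

It remains to arrange that the sibling sets agree. For $p\notin S_d\cap S'_d$, one of the graphs gives $b_{de}(X_p,\cdot)=0$ and $\delta_d(X_p)=0$. By the product identity, both graphs do. So $X_p$ lies in the left kernels of $b_{de}$, $b_{da}$ and $b'_{da}$. These forms are therefore unchanged if $S_d$ and $S'_d$ are replaced by their intersection. Do the same for $e$, and apply Lemma 5.

### A.2 Cycles Exclude Poles

From now on, until A.6, let $|C|\geq2$, and work in the setting of Section 3.3. A *presentation* is a graph whose parametrization (3) gives the model under consideration near the identity. If $B=\varnothing$, we allow directed cycles, but still at most one edge per pair. Such a parametrization is still locally injective at $I$. Let $D$ be the digraph on $C$ of all directed edges of all presentations.

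As coordinates we use the probes $x$ and the entries $k_{ij}$ of $T^{-1}$ on the diagonal and the edges. A *block* at $\{p,c\}$ is a complex point with $x=0$ at which $T$ is invertible and equals the identity outside $\{p,c\}^2$.

If a presentation contains $p\to c$, its parameters are analytic functions of $(x,k)$ near each block with $\sigma_{pp}\ne0$. To see this, take $i\in\{p,c\}$ and $j$ outside the block. The parameter of an edge between them moves $(T^{-1})_{\{p,c\},j}$ in the direction $-e_i$ if $i\to j$, and $-Ae_i/\Theta_{ii}$ otherwise. So the Jacobian is block triangular and invertible.

**Lemma 6.** *Let $g$ be a rational function of the $k_{ij}$, $i,j\in C$, that is homogeneous under rescaling of each variable. Take a strongly connected digraph on $C$ whose edges join adjacent vertices. Suppose that for each of its edges $p\to c$, the function $g$ is regular at all blocks at $\{p,c\}$ with $\sigma_{pp}\neq0$. Then $g$ is regular at all blocks at these pairs.*

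*Proof.* The reduced denominator $f$ of $g$ is homogeneous and nonzero at $I$. So on diagonal matrices it is a nonzero multiple of $\prod_vk_{vv}^{m_v}$. On blocks at $\{p,c\}$, it vanishes only where the determinant $\Delta=k_{pp}k_{cc}-k_{pc}^2$ or $k_{cc}=\Delta\sigma_{pp}$ does. Hence it is a multiple of $\Delta^ik_{cc}^{\,j}$ there, and $m_c-m_p=j\geq0$. Every edge lies on a cycle, so $j=0$. ∎

Now assume:

> (H) $D$ is strongly connected, and when $x=0$ the matrix $(T_{CC})^{-1}$ vanishes on nonadjacent pairs.

Expand $\kappa_{uv}$ in the probes and the coordinates $k_{ij}$ that involve $O$. By (H), each coefficient is a rational function of the $k_{ij}$ on $C$, as one sees in an acyclic presentation. By analytic continuation in each presentation, it satisfies the hypothesis of Lemma 6. So for $p\to c$ in $D$, **no Taylor coefficient at the block**
$$\sigma_{pp}=\tau,\qquad\sigma_{pc}=1,\qquad\sigma_{cc}=0 \tag{8}$$
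**has a pole at $\tau=0$.** The same holds for every homogeneous function on the model that, in each presentation, is rational in the parameters and regular at its blocks. It is enough to check this for presentations whose edges already connect $C$ strongly, such as $G$ and $G'$.

### A.3 Shortest Chains

**Lemma 7.** *Assume (H), and take a shortest chain over all nonadjacent pairs. Then its ends $u,v$ lie in $O$, and $(u,c,v)$ is a chain for every $c\in C$, in every presentation.*

*Proof.* By Lemma 4 and restriction, the vertex sets of shortest chains do not depend on the presentation.

Nonconsecutive vertices $i,j$ of a shortest chain are adjacent, unless they are $u,v$. Indeed $F_{ij}=\Phi$, as $(i,j)$ is not a link. If $i,j$ were nonadjacent, the segment between them would be a shorter chain.

Let $p\to c$ in some presentation, with $c$ interior to a shortest chain. At (8) we have $\Theta_{pp}=\tau$, $\Theta_{cc}=-1/\tau$ and $\tilde x_c=x_c-x_p/\tau$. Give probes degree one and the other off-diagonal coordinates degree two. For $j$ outside the block, the lowest-degree parts of the link weights behave as follows.

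- The weight between $c$ and $j$ has a simple pole. It is either $(F_{cj}-\Phi)(\tilde x_c,x_j)$ or $k_{cj}/\tau-\Phi(\tilde x_c,x_j)$, up to the order of the arguments.
- The weight between $p$ and $j$ vanishes at most to first order in $\tau$. It is either a form that does not involve $\tau$, or $-\tau k_{pj}-(T^{-1})_{cj}-\lambda_{cj}-\Phi(x_p,x_j)$. It can vanish at $\tau=0$ only in the second case, and only if $c\to j$ or $c,j$ are nonadjacent.

*The vertex $p$ is not on the chain.* Otherwise restrict to the chain, whose contribution is then the leading term of $\kappa_{uv}$. We show that it has a pole.

If $p$ is an end, then $c$ is next to it. The factors $\lambda_{pc}=1/\tau$ and $1/\Theta_{cc}$, and the other link at $c$, together give a pole.

If $p$ is interior, then $\Theta_{pp}\Theta_{cc}=-1$. We use induction on the distance between $p$ and $c$ along the chain. Suppose first that they form a link $(i,j)$. Neither $(u,j)$ nor $(i,v)$ is a link, so on $L\times L$,
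$$0\neq\Phi-F_{ij}=\langle(r_i-r_u)\,\cdot\,,(r_j-r_v)\,\cdot\,\rangle.$$
This form is not alternating. If it were, evaluating at $I$ would show that at each neighbour $t\in B$ of $C$, either $S_i$ and $S_u$ agree or $S_j$ and $S_v$ agree. Then a generator $X_t$ or $y_t$ of $L$ lies in the kernel. These vectors form a basis of $L$, so the form would vanish. Hence the weight of $(i,j)$ has a pole. With the other two links, the product has a pole.

At larger distance, let $j$ be the neighbour of $p$ on the chain on the side of $c$. The links at $c$ give a double pole. It can cancel only if $p\leftrightarrow j$ and either $c\to j$ or $c,j$ are nonadjacent. Induction excludes $c\to j$. So $c,j$ are nonadjacent and hence consecutive. Say that $c$ comes first, so that $F_{cj}\neq\Phi$. By minimality, $(c,p,j)$ is not a chain for the pair $c,j$. Thus $F_{cp}=F_{cj}\ne\Phi$, and $(c,p)$ is a shortcut. This is a contradiction.

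*Replacing $c$ by $p$ gives the vertex set of a shortest chain.* Restrict to the chain and $p$. The contribution of the chain has a pole, coming from its two links at $c$ and $1/\Theta_{cc}$. This must cancel against a chain of the same length and with the same vertices outside the block.

Now fix the other vertices of the chain. The vertices that can replace $c$ form a nonempty set closed under taking parents in $D$, so this set is $C$. Therefore no other vertex of the chain lies in $C$. ∎

### A.4 Proof of Hypothesis (H)

**Lemma 8.** *Let $B=O=\varnothing$. If the model has an acyclic presentation and $D$ is strongly connected, then $T^{-1}$ vanishes on nonadjacent pairs.*

*Proof.* We use induction on $|C|$, the case $|C|\le2$ being trivial. Let $a$ be childless in the acyclic presentation. The model consists of a matrix $\Sigma$ in the model $M_0$ on $C-a$, a probe $x\in L_a$, and a free variance.

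In any presentation $J$, expanding to first order in the edges at $a$ shows that $L_a$ is spanned by the $X_p$ with $p\to a$ and the $y_s$ with $s\in S_a$. So making the outgoing edges of $a$ bidirected gives another presentation $J^a$. In particular, $X_q\in L_a$ whenever $q\to a$ in $D$.

*Bypassing $a$.* Let $a\to c$ in $J$. Varying $\lambda_{ac}$ and $\omega_{cc}$ shows that adding $\alpha(y_cX_a^T+X_ay_c^T)+\beta y_cy_c^T$ keeps a point in the Zariski closure of the model. Scale the edges at $a$ by $\varepsilon$, take $\alpha=1/\varepsilon$, delete $a$, and let $\varepsilon\to0$. We get
$$\Sigma+y_cx^T+xy_c^T+\beta y_cy_c^T\in\overline{M_0}\qquad\text{for all }x\in L_a\text{ and }\beta. \tag{9}$$
If $q\to a$ in $D$ and $q\ne c$, take $x$ proportional to $X_q$. Then $q,c$ are adjacent, and replacing their edge in $J-a$ by $q\to c$ gives a model inside $\overline{M_0}$. It has the same dimension, so this graph presents $M_0$. These *bypass edges*, with the edges of $D$ in $C-a$, form a strongly connected digraph $D_0$. By induction, $K=\Sigma^{-1}$ vanishes on nonadjacent pairs.

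*Pairs not containing $a$.* Expand the inverse of (9) to first order in $\beta$ and second order in $x$. This shows that $(Kx)(Kx)^T$ vanishes on nonadjacent pairs. So the support of $Kx$ is a clique, which generically contains all neighbours of $a$. The block inverse formula now gives the claim on $C-a$.

For $z$ nonadjacent to $a$, we have $(T^{-1})_{az}=\sum_tg_{zt}(K)k_{at}$ with rational $g_{zt}$, where $t$ runs over the neighbours of $a$. It remains to show that the $g_{zt}$ vanish.

*Lemma 6 applies to $g_{zt}$ and $D_0$.* For edges of $D$, use the presentations $J^a$. For a bypass edge $q\to c$, take $J$ containing $a\to c$. For $\rho\neq1$ and small $\varepsilon\neq0$, consider the point supported on $\{q,a,c\}$ with
$$\sigma_{qq}=\sigma_{aa}=\sigma_{ac}=1,\qquad\sigma_{qa}=\sigma_{qc}=\varepsilon,\qquad\sigma_{cc}=\rho\varepsilon^2.$$
It is close to a block at $\{a,c\}$, so it has parameters in $J$. Up to scaling, every nondiagonal block at $\{q,c\}$ with $\sigma_{qq}\ne0$ is the margin of such a point. So it suffices to show that $(K,k_{a\cdot})$ are local coordinates on the parameters there.

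This is clear except for the edges from $q,c$ to a non-neighbour $z$ of $a$. Their directions, $X_q$ or $y_q$ and $X_c$ or $y_c$, must stay independent when the entry at $a$ is dropped. For the pair $X_q,X_c$ this holds because the block is invertible. The vectors $X_q,y_q$ are close to $e_q$, and $y_c$ is close to $e_c$. This leaves the pair $y_q,X_c$.

In that case $q\to a$ in $J$. Otherwise $q$ would be a collider between $a$ and $z$ in $J$, but not in a presentation containing $q\to a$, and the restrictions to $\{a,q,z\}$ would differ. So $y_q$ is proportional to $(1,\varepsilon+O(\varepsilon^2))$ on $\{q,c\}$, while $X_c=(\varepsilon,\rho\varepsilon^2)$. These are independent.

*Pairs containing $a$.* Suppose some $g_{zt}\neq0$. Regard $a$ as outer in the presentations $J^a$, and choose $z$ with a shortest chain from $a$. Let $Z$ be the set of vertices that directly precede $z$ on such chains. There are no probes, so the leading monomial determines the order of a chain. The proof of Lemma 7 thus shows that $Z$ is closed under taking parents along edges of $D$ in $C-a$.

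No bypass edge $q\to c$ enters $Z$. If the chain has three or more links, the edge $a\to c$ of $J$ gives a shortcut in $J^a$. If it has two, restrict to $\{a,z,q,c\}$, where $q$ is adjacent to $z$ by the clique property. To first order, $\sigma_{az}=F_{az}(x_a,x_z)$ on the base $\{q,c\}$. Compute this in a presentation containing $q\to a$. Since $c\in S_a\cap S_z$ and $q\notin S_a$, the form has a pole along $\sigma_{qq}=0$ or along $\sigma_{qq}\sigma_{cc}=\sigma_{qc}^2$.

The first is excluded by Lemma 6. For the second, note that $z$ is not a child of $c$ in $J$. So variances and edge covariances are coordinates for $J$ near the block at $\{a,c\}$ with $\sigma_{aa}=\sigma_{ac}=1$ and $\sigma_{cc}=0$. That block lies on the second hypersurface, which is therefore not a pole either.

So $Z$ is nonempty, is closed under taking parents in $D_0$, and omits $z$. This contradicts strong connectivity. ∎

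### A.5 Larger Components

By restriction to $C$ and Lemma 8, (H) holds.

**Part (i).** Fix $\Sigma$ on $B$ and a vector $w\in\mathbb R^B$, and let $S=\{c:w\in L_c\}$. By (3), the probes of $C$ range to first order over $\sum_cL_c\otimes y_c$, with $y_c$ computed on $C$ alone. Intersecting with $w\otimes\mathbb R^C$ gives $\operatorname{span}_{c\in S}y_c=\operatorname{span}_{c\in S}y'_c$. So the subgraphs on $C$ remain equivalent when an outer vertex with siblings $S$ is added to both.

If $\varnothing\ne S\ne C$, one graph has an edge $z\to c$ entering $S$. This gives a chain ending at $z$, contrary to Lemma 7 with an empty base. So all $L_c$ are equal. Lemma 7 with $O=\varnothing$ and Lemma 4 complete (i).

**A residue.** Let $d,e$ be adjacent to all of $B\cup C$, and let $p\to c$ in one graph. Restrict $C$ to $\{p,c\}$ and expand at (8). To leading order, $\kappa_{de}=\Psi_{dp}\Psi_{pe}/\tau-\tau\Psi_{dc}\Psi_{ce}$. As $\tau\to0$, we have $-\tau\Psi_{dc}\to\alpha_c$ and $\Psi_{dp}\to\alpha_p$, where
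$$\alpha_c=\begin{cases}\xi_p-\Phi(x,x_p)&c\in S_d,\\(F_{dc}-\Phi)(x,x_p)&c\notin S_d,\end{cases}\qquad
\alpha_p=\begin{cases}\alpha_c&p\in S_d,\\(F_{dp}-\Phi)(x,x_p)&p\notin S_d.\end{cases}$$
For $p\in S_d$, this uses $\Psi_{dc}=\xi_c-\Phi(x,x_c)-\Psi_{dp}/\tau$. Define $\beta_p,\beta_c$ likewise for $e$. Since there is no pole,
$$\alpha_p\beta_p=\alpha_c\beta_c. \tag{10}$$

**Part (ii).** Make the non-neighbours of $d$ in $B$ parents, which preserves $\hat L_d=\hat L'_d$. Lemma 7 with $O=\{d\}$ then excludes active vertices.

Suppose the original $L_d$ does not contain $L$. Choose a linear form $\zeta$ that vanishes on $L_d$ but not on $L$. Treat all non-neighbours as parents. Then $\hat L_d$ determines $\tilde x_d$ modulo $L_d$. So it determines
$$\sum_c\lambda_{cd}\zeta(x_c)=\xi^TT_{CC}^{-1}\zeta(x_\cdot)-\Theta_{dC}\Theta_{CC}^{-1}\zeta(\tilde x_\cdot).$$
The residue computation, with $\Phi=0$ and $\beta_p=\beta_c=\zeta(x_p)$, gives $\alpha_p=\alpha_c$. Hence $c\in S_d$ implies $p\in S_d$, and $F_{dp}=F_{dc}$ if neither vertex is in $S_d$. By A.1 on each $B\cup\{c\}$, the graphs agree on $S_d\cap C$ and on these forms. Strong connectivity now shows that $d$ is settled.

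**Part (iii).** Suppose there is an active vertex. By Lemma 7, each $c$ is active in $B\cup\{c\}$. So A.1 applies to each $c$, and $\alpha_c\beta_c\neq0$ in (10). Comparing dependence on $\xi_p$ shows that $S_d\cap C$ is closed under taking parents. It is therefore empty or all of $C$, and the same holds for $e$. If either set is $C$, cancel its factor in (10), and we are done.

Otherwise (10) is an identity in $x,w\in\mathbb R^B$ and $\ell=x_p\in L$, with
$$\alpha_i(x,\ell)=\langle r_dx,(r_e-r_i)\ell\rangle,\qquad\beta_i(\ell,w)=\langle(r_d-r_i)\ell,r_ew\rangle\qquad(i=p,c).$$
We must show that $\alpha_p=\alpha_c$. For each neighbour $t\in B$ of $C$, it suffices to check this at $\ell=X_t$ or $\ell=y_t$. This is immediate if $t$ has the same type of edge to $p$ and $c$. By symmetry, assume $t\to p$ and $t\leftrightarrow c$.

If $t\notin S_d\cup S_e$, the left side of (10) is unchanged by adding $X_t$ to $\ell$. Then so is each factor on the right, and both $\alpha$'s vanish at $X_t$. If $t\in S_d\cap S_e$, use $y_t$ in the same way.

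By symmetry, it remains to exclude $t\in S_d\setminus S_e$. Here $\alpha_p(\cdot,X_t)=0$, while $\alpha_c(y_t,X_t)=-1$ at $I$. Hence $\beta_c(X_t,\cdot)=0$, and polarizing (10) gives
$$\alpha_p(y_t,\ell)\,\beta_p(X_t,w)=\alpha_c(y_t,X_t)\,\beta_c(\ell,w)\neq0.$$
By (2), the left factors come from an $e$-path from $p$ to $t$ and a $d$-path from $t$ to $S_e$. Neither path uses a directed edge out of $t$. So both sides stay nonzero when all such edges in $B$ are deleted. Thus some $d$-path from $c$ to $S_e$ avoids $t$. Isolating $t$ within $B$ now keeps the right side nonzero but kills $\alpha_p(y_t,\cdot)$, a contradiction. This completes (iii).

### A.6 Proof of Lemma 5

The empty base is trivial. Write the base as $B\cup C$, where $C$ is its last component, of any size. Call a base vertex *plain* if it lies in neither $S_d$ nor $S_e$, and *mixed* if it lies in exactly one. Making plain non-neighbours of $a$ into parents preserves (6). So assume that all plain vertices are adjacent to $a$. Below, $v$ stands for $d$ or $e$.

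A *tie* for $c$ is a bidirected path from $c$ to $a$ whose interior vertices are plain. We use two facts.

**(T1)** No mixed vertex has a tie. Suppose $t\in S_d\setminus S_e$ has one in $G$, ending in $s\leftrightarrow a$. Restrict to it and keep only its parameters. Then $b'_{ea}=0$, but $b_{da}(y_s,y_s)=(\Omega^{-1})_{st}^2/(\Omega^{-1})_{tt}\ne0$. This contradicts (6). The other cases are symmetric.

**(T2)** If a $d$-path from $c$ to $S_a$ avoids $S_e$, then $c$ is plain and the path extends to a tie. Otherwise its last vertex in $S_d$ would contradict (T1). The same holds with $d,e$ exchanged.

**The lower forms.** By induction, $F_{va}=F'_{va}$ on $B$. We claim that $F_{da}=F_{ea}$ on $L_a\times L_a$, and we write $F^*$ for this common form.

By (6), the form $\langle(r_d-r_e)\,\cdot\,,r_a\,\cdot\,\rangle$ is alternating on $L_a$. Its kernel contains $X_p$ for $p\to a$, and $y_s$ for $s\in S_a\cap S_d\cap S_e$. By (T1), the other siblings of $a$ are plain. By (2), the value at $(y_s,y_t)$ for two plain siblings is a sum over $e$-walks from $s$ to $t$ minus a sum over $d$-walks. Walks without mixed vertices cancel.

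The others cannot cancel, even against walks from $t$ to $s$. The sign of a $v$-walk is fixed by its monomial. Also, its vertices in $S_v$ are exactly the tails of its directed edges, so a $d$-walk and an $e$-walk with the same monomial contain no mixed vertex. As the form is alternating, no walks through mixed vertices exist, and the claim follows.

**A way to settle $d$ and $e$.** By Proposition 3, either $d,e$ are settled, or no vertex of $C$ is active for them. Call the latter the *inactive case*. Write $(6)_c$ for (6) on $B$ with $c$ in place of $a$.

**(T3)** In the inactive case, if every $c\in C$ is plain and satisfies $(6)_c$, then $d,e$ are settled.

Indeed, induction gives $F_{vc}=F'_{vc}$. So $F_{dc}$ and $F_{ec}$ have the same quadratic form on $L$. By inactivity, it is that of $F_{de}$, for every $c$. Apply the induction hypothesis again, with $G$ on both sides and two vertices of $C$ in the role of $a$. This shows that $F_{vc}$ does not depend on $c$.

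**Case 1: $a$ is settled.** Then $\lambda_a=\lambda'_a$, and it suffices to compare the forms for $\hat w\in\hat L_a$ with $\lambda_a(\hat w)=0$. By (4),
$$\hat F_{va}(\hat x,\hat w)=F_{va}(x,w)+\sum_c\lambda_{cv}(\hat x)\,h_{vc},\qquad h_{vc}=\eta_c-F_{va}(x_c,w).$$
The function $h_{vc}$ has the same form for every $c$ and in both graphs. We treat $d$; the argument for $e$ is symmetric. We are done if $d$ is settled or $h_{dc}=0$. So assume the inactive case, with a descending $d$-path from each $c$ to $S_a$.

If no $c$ has a tie through $B$, these paths meet $S_e$ by (T2). Inactivity then gives $c\notin S_d$ and $F_{dc}=F_{de}$ on $\mathbb R^B\times L$. So $d$ is settled.

Otherwise, restrict $B$ to its plain vertices. There $h_{vc}=\eta_c-\langle x_c,w\rangle$, which is nonzero iff $c$ has a tie. So every $c$ has a tie in both graphs, and is plain by (T1) and inactivity. On $B\cup\{c\}$,
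$$\hat F_{va}(\hat w,\hat w)=F^*(w,w)+\frac{(\eta_c-F_{vc}(w,x_c))\,h_{vc}}{\sigma_{cc}-F_{vc}(x_c,x_c)}.$$
The same restriction shows that the numerator is nonzero. Comparing poles in (6) gives $(6)_c$, and (T3) finishes this case.

**Case 2: $a$ is not settled.** By Proposition 3, $L\subseteq L_a$, and there is no chain from $a$ to a non-neighbour $z\in C$. So $z\to c$ implies $F_{ac}=F_{az}$. Follow directed edges out of $z$. Since $a$ is not settled, it has a neighbour in $C$, and each $F_{az}$ equals $F_{ac}$ for some neighbour $c$ in one of the graphs.

For a neighbour $c$ of $a$, apply (7) to the pair $v,a$ on $B\cup\{c\}$, with both probes equal to $(w,\eta)$. Then (6) becomes
$$\varphi_d\varphi_a=\varphi'_e\varphi'_a,\qquad\varphi_e\varphi_a=\varphi'_d\varphi'_a.$$
Letting $\sigma_{cc}\to\infty$ gives
$$P_dQ=P'_eQ',\qquad P_eQ=P'_dQ', \tag{11}$$
where
$$P_v=F^*(w,x_c)-\begin{cases}\eta&c\in S_v,\\F_{vc}(w,x_c)&c\notin S_v,\end{cases}\qquad
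Q=F^*(x_c,w)-\begin{cases}\eta&c\in S_a,\\F_{ca}(x_c,w)&c\notin S_a.\end{cases}$$

For $c\notin S_v$, we have $P_v=\langle r_vw,(r_c-r_a)x_c\rangle$. Since $c$ is not rigid for $a$, the coefficients $\vartheta_t$ of $(r_c-r_a)x_c$ are supported on neighbours of $a$. Near $I$, the projection $r_v$ is close to the coordinate projection onto $S_v$. It follows that $P_v$ vanishes on $L_a$ only if it vanishes on $\mathbb R^B$. For plain $c$, it also follows that $P_d+P_e=0$ only if $P_d=P_e=0$.

*Reduction to settled $d,e$.* Assume the inactive case. If neither $d,a$ nor $e,a$ has a chain in either graph, the equations $\kappa=0$ prove the lemma. By symmetry, suppose $d,a$ has a chain in $G$.

The first interior vertex of a shortest such chain has a $d$-path to $S_a$. By inactivity and (T2), it is not in $S_d$. So its first link weight is $-P_d$, which stays nonzero when $d$ is given the probe of $a$. The same holds for $e$ in $G'$. By (6), the functions $\hat F_{da}(\hat w,\hat w)$ and $\hat F'_{ea}(\hat w,\hat w)$ coincide. The proof of Lemma 7 therefore applies to this function, with these two presentations and the probe of the first end set equal to that of $a$. It shows that $(d,c,a)$ is a chain in $G$ for every $c$. For $|C|=1$ this is trivial.

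Each $c$ thus has a descending $d$-path to $S_a$. Since $F_{da}=F_{ea}$ on $L\times L_a$, it also has a descending $e$-path to $S_a$. By inactivity and (T2), $c$ is plain and has a tie. So it is adjacent to $a$, and $P_dQ\ne0$. Dependence on $\eta$ in (11) shows that the graphs agree on whether $c\in S_a$.

If $c\in S_a$, cancelling $Q=Q'$ gives $(6)_c$. Otherwise, restrict to a shortest tie and set $w=x_c$. There $P'_e=0$, whereas $Q=b_{ca}(x_c,x_c)\ne0$ as in (T1). So $Q(x_c)$ is nonzero and differs from $P'_e(x_c)$. By (7), $\varphi_d\varphi_a$ has a pole at $s_0=-Q(x_c)$, which forces $Q(x_c)=Q'(x_c)$. Now (11) at $w=x_c$ gives $(6)_c$. By (T3), $d$ and $e$ are settled.

Three possibilities remain.

*First, $C\subseteq S_d\cap S_e$.* By (11), $a$ has the same parents in $C$ in both graphs. By (4),
$$\hat F_{va}(\hat x,\hat w)=F_{va}(x,w)+\lambda_a(\hat w)\cdot\xi^*(\hat x),\qquad\xi^*_c=\xi_c-F_{va}(x,x_c).$$
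On $\hat L_a$, the difference $\mu=\lambda_a-\lambda'_a$ is supported on these parents $c$, and it vanishes at their columns $\hat X_c$. Condition (6) says that $\mu(\hat w)\cdot\xi^*(\hat w)=0$. Adding $\hat X_c$ to $\hat w$ gives $\mu(\hat w)\cdot\xi^*(\hat X_c)=0$. Since $\xi^*(\hat X_c)$ is close to $e_c$, we get $\mu=0$, as required.

*Second, all of $C$ is mixed.* By (T1), $a$ has no sibling in $C$. Dependence on $\eta$ in (11) gives $Q=Q'=0$. So $F_{ca}=F^*$ on $L\times L_a$ for all neighbours $c$, and hence for all non-neighbours too. There are no chains to $a$ in either graph, and we are done.

*Third, all of $C$ is plain.* Then $a$ is adjacent to all of $C$, and the form $P_v=P'_v$ does not depend on $c$. If $P_d=P_e=0$, there are no chains. Otherwise, adding the equations (11) gives $Q=Q'$ for every $c$. If all of these vanish, again there are no chains.

In the remaining case $P_d=P_e\neq0$. Apply the residue equation (10) to $\hat F_{da}(\hat w,\hat w)$ in each graph; by (6), this function has a presentation in both. As $\alpha_p=\alpha_c\ne0$, we get $\beta_p=\beta_c$ along every directed edge in $C$. Together with $Q=Q'$ and strong connectivity, this makes $a$ settled, contrary to the assumption of Case 2. ∎
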